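# Globally optimal neural decision boundaries for exponential inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When noise is weak, the most informative binary decision about a signal is the one whose boundary has the least probability-weighted area. We solve this problem for two independent exponentially distributed inputs, at any ratio of their scales and any spike probability, and we find all the optimal boundaries. For equal scales the optimum is always a rounded wedge, unique up to reflections. The closed contours that have been proposed for rare spikes are never optimal. For $d$ inputs of equal scale and spike probability $p$, we prove that the least noise entropy is $p-2^{-1/2}e^{\pi/4}(1-1/d)p^2+O(p^3\ln(1/p))$, with an error bound independent of $d$.

---

A sensory neuron divides its possible inputs into those that evoke a spike and those that do not. The hypothesis of efficient coding holds that this division is adapted to the statistics of the inputs [1]. Sharpee and Bialek [2] turned the hypothesis into geometry: at small noise and fixed spike probability, maximizing information amounts to minimizing the weighted area of the decision boundary. For Gaussian inputs the answer is a hyperplane, by the Gaussian isoperimetric inequality [3]. For the two-dimensional exponential distribution, a model of natural signals [4], they found three families of stationary curves. By comparing these, they concluded that extended contours are best at intermediate spike probabilities and closed contours are best below $p\approx0.2$. They did not prove optimality among all regions.

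Rigorous work on exponential inputs has addressed neighboring questions. Bobkov and Houdré determined the least boundary area in every dimension to within a factor $2\sqrt6$ [5]. Later studies treated the approximate optimality and the stability of hyperplanes [6]. Strzelecka solved a planar problem with one-sided inputs and the $\ell_1$ distance, and noted that her solution fails for two-sided inputs [7]. Yu's recent sharp results for product distributions [8] rest on Gaussian comparison or a logarithmic Sobolev inequality, and exponential inputs admit neither.

Here we solve the Euclidean problem in the plane completely, allowing the two inputs to have different scales. At equal scales, the extended contours called type B in Ref. [2] are the only optimal boundaries at every $p$. This proves one part of the conclusion of Ref. [2] and disproves the other. We then determine the leading gain from curving the boundary when spikes are rare, uniformly in the number of inputs.

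We work within the small noise model of Ref. [2]. The signal $\mathbf r\in\mathbb R^d$ has density $P$, and a spike occurs when $\mathbf r$ lies in a region $G$. The spike probability $p=\int_GP$ fixes the response entropy. What remains is to minimize the noise entropy, which in units of the noise amplitude is

$$H(G)=\int_{\partial G}P\,dS. \tag{1}$$

We assume no smoothness or symmetry. The region is any set of locally finite perimeter, defined up to null sets, with reduced boundary $\partial G$ and inward normal $\mathbf n$ [9]. A region and its complement have the same $H$, so it is enough to find the optima for $p\le1/2$.

For a single input with density $f(y)=\frac12e^{-|y|}$, a set $T$ of probability $t$ obeys

$$H(T)\ge\min(t,1-t). \tag{2}$$

For $t<1/2$, equality holds exactly for the *tail sets* $(-\infty,-s')\cup(s,\infty)$, with $s,s'\in[0,\infty]$ [10].

All our lower bounds come from one inequality, a form of the slicing method for product measures [5,11]. Write $\mathbf r=(\mathbf x,y)$, where $y$ has density $f$ and is independent of $\mathbf x$. Let $J(u)$ be a lower bound on the noise entropy of regions of probability $u$ in the space of $\mathbf x$. Let $G_y$ be the section of $G$ at height $y$, and let $u(y)$ be its probability. Thus $\langle u\rangle=p$, where brackets denote the average over $y$. Finally, let $a$ be a median of $u(y)$.

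*Suppose that a Borel function $\theta:[0,1]\to[0,\pi/2]$ and constants $F,h$ satisfy*

$$J(u)\cos\theta(u)+\Big|\int_a^u\sin\theta(s)\,ds\Big|\ \ge\ F+hu\qquad(0\le u\le1). \tag{3}$$

*Then every region with median $a$, of any probability $p$, satisfies*

$$H(G)\ge F+hp. \tag{4}$$

To prove this, assume $H(G)<\infty$. Let $m_x$ and $m_y$ be the projections onto the $y$ axis of the measures $P|\mathbf n_x|\,dS$ and $P|n_y|\,dS$. Slicing gives $dm_x=H(G_y)f\,dy$ [9]. By the Gauss–Green formula, $f\,Du$ is the projection of $Pn_y\,dS$, so $m_y\ge f|Du|$. Put $\vartheta(y)=\theta(u(y))$, except on a null set carrying the singular part of $Du$, where we put $\vartheta=\pi/2$. Then

$$
\begin{aligned}
H(G)&\ge\int\cos\vartheta\,dm_x+\int\sin\vartheta\,dm_y\\
&\ge\langle J(u)\cos\theta(u)\rangle+\int\sin\vartheta\,f\,|Du|\\
&\ge\langle J(u)\cos\theta(u)\rangle+\int_0^1\sin\theta(s)\,H(\{u>s\})\,ds\\
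&\ge\Big\langle J(u)\cos\theta(u)+\Big|\int_a^u\sin\theta(s)\,ds\Big|\Big\rangle .
\end{aligned}\tag{5}
$$

The first line is the Cauchy–Schwarz inequality, and the third is the coarea formula. The fourth applies Eq. (2) to $\{u>s\}$ for $s>a$ and to $\{u\le s\}$ for $s<a$, each of which has probability at most $1/2$. Averaging Eq. (3) now gives Eq. (4).

We are free to choose $\theta$, $F$ and $h$ after seeing $a$. For example, if $a=0$, the choice $\theta=\pi/2$ gives $H(G)\ge p$.

Consider first two inputs. After rescaling, their density is $P=\frac b4e^{-b|x|-|y|}$ with $b\ge1$, and we can take $J(u)=b\min(u,1-u)$. The case studied in Ref. [2] is $b=1$. For a curve with normal $(\cos\theta,\sin\theta)$ and tangent $(-\sin\theta,\cos\theta)$, the stationarity equation of that paper reads

$$\frac{d\theta}{ds}=b\,\mathrm{sgn}(x)\cos\theta+\mathrm{sgn}(y)\sin\theta-h, \tag{6}$$

where $s$ is arc length and $-h$ is the Lagrange multiplier. For $0\le h<1$, define $q$ and angles $0<\theta_0\le\theta_1<\pi/2$ by

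$$q=\sqrt{1+b^2-h^2},\qquad \sin\theta_0=\frac{bq-h}{1+b^2},\qquad\cos\theta_1=\frac{q-bh}{1+b^2}. \tag{7}$$

Straight rays with normal angles $\theta_0$ and $\theta_1$ solve Eq. (6) in the fourth and second quadrants, respectively. In the first quadrant the curvature is $\kappa=b\cos\theta+\sin\theta-h$. This concave function is positive on $[\theta_0,\theta_1]$, since its end values are $\kappa_0=2\sin\theta_0$ and $\kappa_1=2b\cos\theta_1$. The arc that turns from $\theta_0$ to $\theta_1$ can therefore be placed to run from $(R,0)$ to $(0,S)$, where

$$R=\int_{\theta_0}^{\theta_1}\frac{\sin\theta}{\kappa}\,d\theta,\qquad S=\int_{\theta_0}^{\theta_1}\frac{\cos\theta}{\kappa}\,d\theta. \tag{8}$$

Attach the two rays to the ends of this arc, and let $G_h$ be the region above the resulting rounded wedge. At $h=0$ it is the half-plane $bx+y>0$. As $h$ grows, the interval of integration expands and $\kappa$ falls, so $R$ increases continuously from $0$ to $\infty$.

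Each wedge supplies a solution of Eq. (3). Along its boundary, $u$ increases from $0$ to $1$ with $du/ds=J(u)\sin\theta$, so we can regard $\theta$ as a function of $u$. The median is $a=u(0)=\frac12e^{-bR}$. Since $J'=b\,\mathrm{sgn}(x)$, Eq. (6) becomes

$$\frac{d}{du}\,[J\cos\theta]=h-\mathrm{sgn}(u-a)\sin\theta. \tag{9}$$

Hence Eq. (3) holds with equality, with $F=a(b\cos\theta_0-h)=a\sin\theta_0$. For $G_h$ itself every step of Eq. (5) is an equality, so $H(G_h)=F(h)+hp(h)$, where $p(h)$ is the probability of $G_h$.

These quantities are elementary [12]. The arc has length $L=-q^{-1}\ln(1-hq/b)$, and

$$
\begin{aligned}
R&=\frac1{1+b^2}\Big[\theta_1-\theta_0+hL-b\ln\frac{b\cos\theta_1}{\sin\theta_0}\Big],\\
F(h)&=\tfrac12e^{-bR}\sin\theta_0,\\
p(h)&=-F'(h)=\frac{F}{q^2}\Big[bL+\frac{q^3-bh}{b-hq}\Big].
\end{aligned}\tag{10}
$$

As $h$ goes from $0$ to $1$, $p(h)$ decreases strictly from $1/2$ to a limit $p_*$ [13]. For $b=1$ this limit is zero. For $b>1$ it is

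$$p_*=\frac12\exp\Big\{-\frac2{1+b^2}\Big[b\arctan\frac1b+\ln\frac{b\sqrt{1+b^2}}{b^2-1}\Big]\Big\}. \tag{11}$$

We can now state the solution in the plane.

*For $p_*<p\le1/2$, let $h$ be the unique solution of $p(h)=p$. The least noise entropy is $F(h)+hp$, and the only optimal regions are $G_h$ and its images under $x\to\pm x$, $y\to\pm y$. For $0<p\le p_*$, the least noise entropy is $p$, and the optimal regions are exactly the sets $\mathbb R\times T$ with $T$ a tail set of probability $p$.*

For the proof, set $F(1)=0$. The function $F(h)+hp$ is continuous on $[0,1]$, and its derivative $p-p(h)$ is strictly increasing. It thus has a unique minimum, at the solution of $p(h)=p$ if $p>p_*$ and at $h=1$ otherwise. The regions listed attain this minimum value.

Now let $G$ be any region of probability $p$. If its median satisfies $0<a\le1/2$, choose $h$ so that $a=\frac12e^{-bR(h)}$. If $a=0$, choose $h=1$. In both cases Eq. (4) gives $H(G)\ge F(h)+hp$, which is at least the minimum. If $a>1/2$, the same argument applied to the complement gives $H(G)\ge F(h)+h(1-p)$ for some $h>0$. This is strictly above the minimum, even at $p=1/2$, where the minimum is at $h=0$. The value of the least noise entropy is therefore as stated.

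It remains to identify all optimal regions. For such a region, the $h$ chosen above must be the minimizing one, and every step of Eq. (5) must be an equality. If $p\le p_*$, then $\theta=\pi/2$, and the first step forces $n_x=0$. Thus $G=\mathbb R\times T$, and $T$ is a tail set by the equality case of Eq. (2).

If $p>p_*$, then $\theta$ stays in $[\theta_0,\theta_1]$. Since $\sin\theta_1<1$, equality in the third step means that $Du$ has no singular part. Equality in the first two steps gives $|n_y|=|n_x|\tan\theta(u)$, $H(G_y)=J(u)$ and $m_y=f|Du|$. It follows that

$$|u'|=J(u)\tan\theta(u)\quad\text{almost everywhere}. \tag{12}$$

In particular $\{u=a\}$ is null, so $\{u>a\}$ and $\{u<a\}$ each have probability $1/2$. By continuity of $u$, the sets $\{u>s\}$ with $s>a$ and $\{u\le s\}$ with $s<a$ have probability below $1/2$. Equality in the fourth step makes almost all of them tail sets. But two disjoint nonempty tail sets must be opposite half-lines. After a possible reflection of $y$, therefore, $u$ is nondecreasing and $u(0)=a$. The right side of Eq. (12) is Lipschitz in $u$, so $u(y)$ is the same function as for $G_h$.

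We now have $m_y=f\,Du$, which forces $n_y\ge0$. The sections $G_y$ thus increase with $y$. Because $H(G_y)=J(u)$, almost every section below height $S$ is a nonempty tail set, and so is the complement of almost every section above $S$. These two kinds of sets are disjoint, so again they are opposite half-lines. After a possible reflection of $x$ we obtain $G=G_h$, which completes the proof.

The disagreement with Ref. [2] can be checked from the formulas given there. At $b=1$ and multiplier $-0.9$, the closed contour of that paper has $p\approx0.10356$ and $H\approx0.09796$. The wedge of the same probability has $H\le F(0.9)+0.9p\approx0.09779$. Thus there is no switch to closed contours. A switch of a different kind does occur at unequal scales. For $b=2$, for example, an optimal neuron ignores the narrower input exactly when $p\le p_*\approx0.294$.

Spikes are usually rare, and neurons have many more than two inputs. Let $H_d(p)$ be the least noise entropy for the density $2^{-d}e^{-|r_1|-\dots-|r_d|}$. A threshold on one coordinate gives $H=p$. Our second result says how much better one can do.

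*There is an absolute constant $C$ such that, for all $d\ge1$ and $0<p\le1/2$,*

$$\big|H_d(p)-p+c_dp^2\big|\le Cp^3\ln\frac1p,\qquad c_d=\frac\gamma2\Big(1-\frac1d\Big),\quad\gamma=\sqrt2\,e^{\pi/4}. \tag{13}$$

For $d=2$ the coefficient agrees with the expansion along the stationary curves of Ref. [2]. From here on $d\ge2$, and all constants in $O(\cdot)$ are absolute.

Both halves of the proof use the shape of the arc in the limit $b=h=1$. For $0\le\theta<\pi/2$, put

$$w(\theta)=\frac{e^{\theta/2}}{\cos\frac\theta2-\sin\frac\theta2},\qquad k(\theta)=\cos\theta+\sin\theta-1. \tag{14}$$

The function $w$ increases from $1$ to $\infty$, and

$$\frac{w'}{w}=\frac{\sin\theta}{k},\qquad w(\theta)\,w(\tfrac\pi2-\theta)=\frac\gamma k,\qquad w\cos\theta\le\gamma,\qquad w(1-\sin\theta)\le1. \tag{15}$$

The last two left sides equal $e^{\theta/2}(\cos\frac\theta2\pm\sin\frac\theta2)$. The first of these increases to $\gamma\approx3.10$, and the second decreases from $1$.

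For the upper bound, take a small $t>0$ and put $\alpha=t/d$. The equations

$$\tfrac12e^{-x}=\alpha\,w(\theta),\qquad\tfrac12e^{-y}=\alpha\,w(\tfrac\pi2-\theta),\qquad0<\theta\le\tfrac\pi4, \tag{16}$$

define a decreasing graph $x=\xi(y)$ that ends at a point $(y_0,y_0)$ with $y_0>0$. Its normal angle is $\theta$, and its arc element is $d\theta/k$. Set $\xi=y_0$ for $y>y_0$. Let the neuron spike when its largest input $x$ and its second largest input $y$ satisfy $x>\xi(y)$, and call the spike probability $p_t$.

The pair $(x,y)$ has density $d(d-1)f(x)f(y)\Pi(y)^{d-2}$ on $x>y$, where $\Pi$ is the distribution function of $f$. The spiking region increases in every coordinate, so its boundary is a Lipschitz graph in the direction $(1,\dots,1)$. Ties between coordinates thus carry no boundary area, and $H$ is the length of the planar curve weighted by this density. Since $\int_x^\infty f=f(x)$ for $x\ge0$,

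$$\frac{H-p_t}{d(d-1)}=\int_{-\infty}^{y_0}f(\xi)f(y)\Pi^{d-2}(\sec\theta-1)\,dy-\int_{y_0}^\infty f^2\,\Pi^{d-2}\,dy. \tag{17}$$

In the first integral $f(\xi)f(y)\le\gamma\alpha^2/k$, so that integral is at most

$$\gamma\alpha^2\int_0^{\pi/4}\frac{1-\cos\theta}{k^2}\,d\theta=\gamma\alpha^2\int_0^{\pi/4}\frac{d\theta}{2(1-\sin\theta)}=\frac{\sqrt2}2\gamma\alpha^2 .$$

The second is at least $\frac12f(y_0)^2[1-d\,f(y_0)]=\frac12(\sqrt2+1)\gamma\alpha^2[1-O(t)]$. Therefore $H\le p_t-c_dt^2+O(t^3)$. The probability $p_t$ is continuous in $t$ and equals $t+O(t^2\ln(1/t))$ [14]. Choosing $t$ with $p_t=p$ proves the upper bound for small $p$. For larger $p$ it follows from $H_d(p)\le p$ by increasing $C$.

For the lower bound we start from two rougher estimates, valid in every dimension:

$$H_d(u)\ge\tfrac15\min(u,1-u),\qquad H_d(u)\ge u-50u^2. \tag{18}$$

The first is due to Bobkov and Houdré [5]. The second follows from Eq. (4), as shown in [15]. With $g(p)=p^3\ln(1/p)$ and a large absolute constant $K$, we prove by induction on $d$ that

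$$H_d(p)\ge p-c_dp^2-Kg(p)\qquad(0<p\le1/2). \tag{19}$$

The difficulty is that $K$ must not grow from one step to the next.

The case $d=1$ is Eq. (2). By Eq. (18) we may assume $Kp\ln(1/p)<50$, so a large $K$ makes $p$ as small as we wish. Take a region of probability $p$. Its median satisfies $a\le2p$, and we may assume $a>0$. Define

$$J_*(u)=u-c_{d-1}u^2-Kg(u),\qquad j=J_*(a),\qquad\epsilon=\gamma a+Kg'(a),\qquad h=1-\epsilon,$$

and let $\eta=J_*'(a)-h=\gamma a/(d-1)$ and $M=1000$. On $[0,6p]$ we have $Ku\ln(1/u)\le300$. Hence $|J_*''|\le2M$ and $u/2\le J_*\le u$ there, and

$$\gamma a+2Ka^2\ln(1/a)\le\epsilon\le Ma. \tag{20}$$

We choose $J\le H_{d-1}$ and $\theta$ separately on three intervals, so that

$$\Delta(u)=J(u)\cos\theta(u)+\Big|\int_a^u\sin\theta(s)\,ds\Big|-j-h(u-a) \tag{21}$$

is everywhere at least $-2a\eta^2$.

On $[0,a]$, take $J=J_*$ and $\sin\theta=\eta+4Mv$, where $v=a-u$. Taylor's formula gives $J\ge j-(h+\eta)v-Mv^2$. Also $J(1-\cos\theta)\le a\sin^2\theta\le2a\eta^2+32aM^2v^2$. The integral term in Eq. (21) is $\eta v+2Mv^2$, so

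$$\Delta\ge Mv^2(1-32aM)-2a\eta^2\ge-2a\eta^2 .$$

On $(a,u_1]$, where $u_1=1/(8M)$, take $J=j+h(u-a)-M(u-a)^2$. This lies below $J_*$ for $u\le3a$ and below $u-50u^2$ for $u\ge3a$, so it is a valid lower bound. It satisfies $J'\ge1/2$ and $u/2\le J\le u$. Define $\theta$ by

$$w(\theta)=(J/j)^{1-\rho},\qquad\rho=200Ma .$$

Then $\Delta(a+)=0$, and the first identity in Eq. (15) gives

$$\Delta'=\epsilon\sin\theta+\rho J'k-2M(u-a)(1-\sin\theta). \tag{22}$$

Note that $(J/j)^\rho\le(2/a)^\rho=1+O(a\ln(1/a))\le2$. By concavity of the power $1-\rho$,

$$w-1\ge(1-\rho)(J/j)^{-\rho}(J/j-1)\ge\frac{u-a}{8a}.$$

Using $k\ge\frac12\sin\theta\cos\theta$, $1-\sin\theta\le\cos^2\theta$ and Eq. (15), we find

$$\frac{k}{1-\sin\theta}\ge\frac{\tan\theta}2\ge\frac{w-1}{2\gamma}\ge\frac{u-a}{50a}.$$

The second term in Eq. (22) therefore outweighs the third, and $\Delta'\ge\epsilon\sin\theta\ge0$. Moreover, Eq. (15) gives $1-\sin\theta\le1/w\le4a/u$ and $J\cos\theta\le\gamma j(J/j)^\rho$. At $u=u_1$ we thus have

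$$\Delta\ge\epsilon u_1-O(a^2\ln(1/a)),\qquad J\cos\theta\le\gamma a+O(a^2\ln(1/a)). \tag{23}$$

On $(u_1,1]$, take $J=u_1(1-u)/5$, as Eq. (18) allows, and $\cos\theta=5\epsilon/u_1$. Now $J\cos\theta=\epsilon(1-u)$, and $\Delta'=\sin\theta-1=O(a^2)$. Accounting for the jump at $u_1$ with Eq. (23), we get $\Delta\ge\epsilon-\gamma a-O(a^2\ln(1/a))$ throughout this interval. The implied constant does not depend on $K$, so Eq. (20) makes this nonnegative for large $K$.

We can now apply Eq. (4), which gives $H(G)\ge j+h(p-a)-2a\eta^2$. With $a_*=p(1-1/d)$, this bound minus the right side of Eq. (19) is exactly

$$(\gamma-c_{d-1})(a-a_*)^2+K\big[g(p)-g(a)-g'(a)(p-a)\big]-2a\eta^2. \tag{24}$$

Here $\gamma-c_{d-1}>1$. Since $g(u)-u^3$ is convex near zero, the bracket is at least $(p+2a)(p-a)^2\ge p(p-a)^2$. Finally,

$$2a\eta^2\le\frac{64\gamma^2p^3}{d^2}\le620\,p\,(p-a_*)^2\le1240\,p\,\big[(p-a)^2+(a-a_*)^2\big].$$

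Expression (24) is thus nonnegative once $K\ge1240$ and $p\le1/1240$. This closes the induction and proves Eq. (13).

To summarize, we have found every optimal decision boundary for two independent exponential inputs in the small noise limit. The optimum is a rounded wedge, except that at unequal scales and $p\le p_*$ the neuron responds to the broader input alone. In higher dimensions we have not determined the exact optimal shapes, but a rule based on the two largest inputs is optimal to within $O(p^3\ln(1/p))$, however large $d$ is. By Eq. (13), a neuron restricted to $n$ of its $d$ inputs pays an extra noise entropy $\frac\gamma2(1/n-1/d)p^2$, up to the same error. When spikes are sufficiently rare, an optimal neuron must therefore be sensitive to every one of its inputs.

---

[1] F. Attneave, Psychol. Rev. **61**, 183 (1954); H. B. Barlow, in *Sensory Communication* (MIT Press, 1961); S. B. Laughlin, Z. Naturforsch. C **36**, 910 (1981).

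[2] T. Sharpee and W. Bialek, *Neural decision boundaries for maximal information transmission*, arXiv preprint (March 2007); PLoS ONE **2**, e646 (2007). We refer to the preprint. For $b=1$, the curves $\partial G_h$ and the formulas for their probability and entropy are due to these authors. A hyperbola-like optimum was announced, without proof, in abstract B22.9 of the 2005 APS March Meeting.

[3] V. N. Sudakov and B. S. Tsirelson, J. Soviet Math. **9**, 9 (1978); C. Borell, Invent. Math. **30**, 207 (1975).

[4] D. L. Ruderman and W. Bialek, Phys. Rev. Lett. **73**, 814 (1994).

[5] S. G. Bobkov and C. Houdré, *Isoperimetric constants for product probability measures*, Ann. Probab. **25**, 184 (1997). Their theorem gives $H_d(u)\ge\min(u,1-u)/(2\sqrt6)$ for all $d$ and $u$. It is stated for Minkowski content, and passes to Eq. (1) by the coarea formula and smooth approximation.

[6] F. Barthe, P. Cattiaux and C. Roberto, Electron. J. Probab. **12**, 1212 (2007); F. Barthe, C. Bianchini and A. Colesanti, arXiv:1102.3621.

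[7] M. Strzelecka, *Isoperimetric problem for exponential measure on the plane with $\ell_1$-metric*, arXiv:1606.03342.

[8] L. Yu, arXiv:2609.23537 and arXiv:2610.18351.

[9] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems* (Oxford, 2000), Chap. 3.

[10] A set with $H(T)<\infty$ is a locally finite union of intervals. If $0$ is an endpoint, then $H\ge1/2$. An interval $(s,s')\subset(0,\infty)$ has probability $f(s)-f(s')$ and contributes $f(s)+f(s')$ to $H$, and the negative side is symmetric. So if $0$ lies outside the closure of $T$, then $H\ge t$, with equality only for tail sets. If $0$ is interior to $T$, the complement gives $H\ge1-t$.

[11] S. G. Bobkov, Ann. Probab. **25**, 206 (1997); F. Barthe and B. Maurey, Ann. Inst. H. Poincaré Probab. Stat. **36**, 419 (2000); A. Ros, *The isoperimetric problem*, Clay Math. Proc. **2**, 175 (2005). The slicing inequality and the induction on dimension come from these works. The rearrangement in the last two already shows that it suffices to consider regions monotone in each coordinate. The use of the coarea formula together with Eq. (2) follows Ref. [5], and a related duality argument for the cube appears in Ref. [8]. What we add is the choice of $\theta$, adapted to the median, that makes the bounds sharp.

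[12] Write $Z=b-hq$, which is positive because $b^2-h^2q^2=(1-h^2)(b^2-h^2)$. Put
$$N=\frac{q^2-h^2}Z,\qquad W=\frac{q^3-bh}Z,\qquad\Lambda=\frac{bL+W}{q^2}.$$
Then $bN=q^2+hW$, $qN=W+h$, and $(bq-h)(q-bh)=(1+b^2)Z$.

The stated value of $L$ is the elementary integral $\int d\theta/\kappa$. Equation (8) gives $bS+R=\theta_1-\theta_0+hL$ and $S-bR=\ln(\kappa_1/\kappa_0)$, and hence $R$.

Along the arc $P\kappa$ is constant and equals $bF$. Along either ray $P$ decays at rate $q$. Thus
$$H(G_h)=bF\Big[\int_{\theta_0}^{\theta_1}\frac{d\theta}{\kappa^2}+\frac1{q\kappa_0}+\frac1{q\kappa_1}\Big].$$
Integrating $\partial_\theta^2\ln\kappa=h/\kappa-q^2/\kappa^2$ gives $q^2\int\kappa^{-2}d\theta=hL+q/\kappa_0+q/\kappa_1-b-1/b$. So $H(G_h)=bF(hL+N)/q^2=F(1+h\Lambda)$. Comparison with $H(G_h)=F+hp(h)$ gives $p(h)=F\Lambda$ for $h>0$. At $h=0$ both sides equal $1/2$.

To check that $F'=-F\Lambda$, write
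$$(1+b^2)\ln F=\text{const}+\ln(bq-h)+b^2\ln(q-bh)-b(\theta_1-\theta_0+hL).$$
With $q'=-h/q$, the two logarithmic terms together have derivative $[2b^2-(1+b^2)q^2]/(qZ)$. Also $(\theta_1-\theta_0)'=2/q$ and $q^2L'=hL+N$. The total derivative is $-(1+b^2)\Lambda$.

[13] In the notation of [12], $bL'=1+h\Lambda$ and $1+W'=WN/q-4hq/Z$. Differentiating $q^2\Lambda=bL+W$ gives $q^4\Lambda'=3hbL+W^2-4bh^2/Z$. Therefore
$$-\frac{q^4p'(h)}F=q^4(\Lambda^2-\Lambda')=bL\,(bL+2W-3h)+\frac{4bh^2}Z .$$
This is positive for $h>0$, because $bL\ge h$ and $(W-h)Z=(1+b^2)q-2bh>0$.

For the limit $h\to1$, use $F=\frac b2e^{-S}\cos\theta_1$ to write
$$p(h)=\frac{b\,e^{-S}}{2q^2}\Big[bL\cos\theta_1+\frac{q^3-bh}{bq-h}\Big].$$
The bracket tends to $b$ if $b>1$, and to $2$ if $b=1$. By monotone convergence and the substitution $\tau=\tan(\pi/4-\theta/2)$,
$$S\to\int_0^{1/b}\frac{2\,d\tau}{(1+\tau^2)(b-\tau)} .$$
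This integral diverges for $b=1$ and gives Eq. (11) for $b>1$.

[14] A spike occurs whenever some input lies in the upper tail of probability $\alpha$, so $p_t\ge1-(1-\alpha)^d\ge t-t^2/2$. In the other direction, $p_t\le d\,\mathbb E f(\xi(Y))$, where $Y$ is the largest of $d-1$ independent inputs. For $\theta\le\pi/4$ we have $w-1=O(k)$, and Eqs. (15) and (16) give $k\le2\gamma\alpha e^y$. Hence $f(\xi(y))\le\alpha+O(\alpha^2e^{\min(y,y_0)})$. Since $e^{y_0}\le d/t$,
$$\mathbb E\,e^{\min(Y,y_0)}\le\int_0^{d/t}\min(1,d/s)\,ds=d\,[1+\ln(1/t)] .$$
Thus $p_t\le t+O(t^2\ln(1/t))$.

[15] We show by induction that $H_d(p)\ge J_0(p)=(1-e^{-100p})/100$ for $p\le1/2$. This suffices, since $J_0(p)\ge p-50p^2$. The claim holds for $d=1$ by Eq. (2), and for $p\ge1/20$ by the first bound in Eq. (18). Otherwise we may assume $0<a<1/10$. Put $j=J_0(a)<1/100$ and $h=J_0'(a)=1-100j$, and define $\Delta$ by Eq. (21) with the following choices, for which $\Delta(a)=0$.

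On $[0,a]$, take $J=J_0$ and $\theta=\min\{100(a-u),\pi/2\}$. Where $\theta<\pi/2$ we have $\Delta'=h[e^\theta(\cos\theta-\sin\theta)-1]\le0$. Elsewhere $\Delta'=-1-h$.

On $[a,1/4]$, take $J=J_0$ and $w(\theta)=J_0/j$. By Eq. (15), $\Delta'=100[j-J_0(1-\sin\theta)]\ge0$ and $J\cos\theta\le\gamma j$.

On $(1/4,1]$, take $J=(1-u)/15$, as the first bound in Eq. (18) allows, and $\cos\theta=75j$. At $u=1/4$ the product $J\cos\theta$ jumps up to $3.75j$. Beyond that point $\Delta'\ge95j-(75j)^2\ge0$.

Thus $\Delta\ge0$ everywhere. Equation (4) and the concavity of $J_0$ give $H(G)\ge j+h(p-a)\ge J_0(p)$.
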